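\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\kb}{\bar{\kappa}}
\newcommand{\ke}{\kappa_\mathrm{e}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\title{Early Switching, Coexisting Gaits, and Chaos in Stiff-Legged Hopping on Deformable Terrain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed-form analyses of hopping set the foot mass to zero, expecting a light foot to behave like a massless one.
We test this expectation on the template of Lynch et al., an undamped spring-legged monopod on plastic ground that injects energy once per stance, when its leg first stops shortening.
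The expectation fails as soon as the leg is as stiff as the ground.
As the mass ratio $\mu$ tends to zero, foot vibration fires the controller at twice the weight-support depth, whatever the impact energy.
On an explicit range of energies, the hop-to-hop map then converges to a different closed-form map, whose gait energy grows quadratically instead of linearly with the injected energy.
For a strictly stiffer leg we also find the next term, a sawtooth with teeth of size $\sqrt{\mu}$.
Away from exceptional mass ratios, it determines the number of coexisting gaits and their eigenvalue, which is not the eigenvalue of the limit map.
On an open set of parameters for which the massless-foot map predicts a stable gait, we prove that the true map has a chaotic invariant set for every sufficiently small $\mu>0$, with entropy bounded away from zero.
We conclude with implications for controller design.
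\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{egged} robots are built with light feet, and the templates used to control them often have no foot mass at all.
Deformable terrain puts this simplification under strain.
The foot keeps moving during stance, so a controller that watches the leg length also watches the foot.
A lighter foot vibrates through a smaller distance, but it also vibrates faster, and the oscillation in its velocity need not shrink.

Lynch, Pusey, Gart, Umbanhowar, and Lynch~\cite{lynch} introduced a template for hopping on such terrain and derived its hop-to-hop energy map in closed form for a massless foot.
In this work we ask whether that map is the limit of the maps of robots with light feet, and, where it is not, what light feet do instead.

\subsection{Background}
Let $\kappa$ be the ratio of leg stiffness to ground stiffness.
A massless foot between these two springs sinks at $\kappa/(1+\kappa)$ times the speed of the body.
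A foot with mass arrives at the full impact speed $v_0$, so its speed initially oscillates about that value with amplitude $v_0/(1+\kappa)$, however small the mass.

If $\kappa<1$, the first trough of this oscillation stops the foot.
Plastic ground does not rebound, and the foot restarts with an amplitude too small to catch up with the body.
If $\kappa>1$, the foot does not stop, and every crest returns its speed to about $v_0$.
The leg therefore stops shortening, for an instant, at about the first crest after the body has slowed back to $v_0$.
This fires the controller early.
It also restricts the firing time to the crests, so the foot acts as a sampling clock.

\subsection{Related Work}
\subsubsection{Hopping Templates}
Koditschek and B\"uhler~\cite{koditschek} analyzed Raibert's hoppers~\cite{raibert} through one-dimensional return maps, and Vakakis et al.~\cite{vakakis} found chaos in such maps on rigid ground.
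Johnson et al.~\cite{johnson} treat massless limbs within a general hybrid model of rigid contact.

\subsubsection{Hopping on Deformable Terrain}
Stiffness-switching controllers on granular media are studied in~\cite{roberts,zhang}, and the terrain model used here appears in~\cite{soft}.
The closest work is~\cite{lynch}.
It supports the massless-foot map by simulations at $\kappa=0.1$ and then applies it at stiffness ratios that include $1$ and $10$.
It also reports numerically observed chaos at $\kappa=0.25$ and mass ratio $0.02$.
We know of no earlier derivation of the limit for stiff legs, or proof of chaos in this model.

\subsubsection{Vanishing Inertia and Small-Scale Chaos}
Gidoni and Riva~\cite{gidoni} prove uniform convergence of positions to a quasistatic motion for systems with dry friction and prescribed loading.
Here the loading is switched by a velocity, which that convergence does not control.
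Haller and St\'ep\'an~\cite{haller} showed that digital control produces ``micro-chaos,'' governed by a linear map plus an integer-part term; see also~\cite{glendinning}.
Sieber and Kowalczyk~\cite{sieber} obtained small-scale chaos from a fast stable subsystem near a grazing-sliding bifurcation.
Our normal form is of the Haller--St\'ep\'an type, although the robot has no digital element and is not tuned to a bifurcation.

\subsection{Statement of Contributions}
We make three contributions concerning the event-triggered model of~\cite{lynch}.
\begin{enumerate}
\item For $\kappa\ge1$ we derive the light-foot limit on an explicit range of admissible energies, and show that it differs from the massless-foot map. For $\kappa>1$ we obtain the first correction and the local slope (Theorem~\ref{thm:map}). The threshold $\kappa=1$ is sharp (Proposition~\ref{prop:soft}).
\item For $\kappa>1$ and small nonexceptional mass ratios, we count the period-one gaits near an admissible fixed point of the limit and compute their eigenvalue (Theorem~\ref{thm:gaits}).
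\item When that eigenvalue is below $-1$, we prove positive topological entropy for every sufficiently light foot (Theorem~\ref{thm:chaos}). At unit force ratio, this eigenvalue condition can be met exactly when $\kappa>1+\sqrt2$ (Corollary~\ref{cor:silver}).
\end{enumerate}

\section{Modeling}
We use the dimensionless model of~\cite{lynch}.
We write $\eps$, $E$, and $\kappa$ for the touchdown kinetic energy, injected energy, and compression stiffness, denoted there by $\eps_\mathrm{TD}$, $\eps_\mathrm{inj}$, and $\kappa_\mathrm{c}$.
The force ratio is $\phi>0$, and the ratio of foot mass to body mass is $\mu$.
We assume $E>2$, which any massless-foot gait of positive energy requires.
For any stiffness $K$, put
\begin{equation*}
\bar K=\frac{K}{1+K},\qquad \nu_K=\sqrt{1+K}.
\end{equation*}
The small parameter is $h=\sqrt{\mu/(1+\mu)}$, so the foot has mass $h^2$ and the body has mass $M=1-h^2$.

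The parameters $E,\phi,\kappa$ are fixed.
Estimates hold for small $h$, uniformly for $\eps$ in a compact set, and $c,C$ denote positive constants.
Statements about the \emph{slope} of a map on an interval refer to all its difference quotients there.

\subsection{Terrain and Robot Model}
Let $y$ be the foot depth, $v$ and $w$ the downward velocities of body and foot, and $p$ the \emph{load}, which is the leg force plus the weight of the foot.
With leg stiffness $K$, stance obeys
\begin{equation}\label{eq:eom}
\begin{gathered}
M\dot v=1-p,\qquad \dot p=K(v-w),\qquad \dot y=w,\\
h^2\dot w=p-y+\rho,\qquad w\ge0,\quad\rho\ge0,\quad\rho w=0.
\end{gathered}
\end{equation}
The ground reaction force is $y-\rho$.
Write $e=p-y$.
The foot is \emph{yielding} when $w>0$ and \emph{static} when $w=0$ and $e\le0$.
A static foot reyields when $e$ rises through zero and lifts off when $p$ falls through zero.
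At touchdown,
\begin{equation*}
K=\kappa,\quad y=0,\quad p=h^2,\quad v=w=v_0:=\sqrt{2\eps}.
\end{equation*}

\subsection{Controllers}
The compression-extension \emph{switch} occurs at the first time $\tau>0$ with $v=w$.
It injects energy $E$ through the update
\begin{equation}\label{eq:update}
p^+=\phi y,\qquad K^+=\frac{(\phi y-h^2)^2}{2E+(p-h^2)^2/\kappa}.
\end{equation}

\begin{remark}
The new spring stays in force until liftoff.
This follows the event table in~\cite[Fig.~2]{lynch}, which has no transition back to compression.
The convention matters, because a stiff leg shortens again after the switch.
The early switch itself (Lemma~\ref{lem:switch}) does not depend on it.
\end{remark}

If the foot lifts off from depth $y_\infty$ with body velocity $v_\mathrm{LO}$, the energy balance and flight-phase loss of~\cite{lynch} give the map
\begin{equation}\label{eq:map}
\cP_\mu(\eps)=\eps+E-\frac{y_\infty^2}{2}-\frac{h^4}{2K^+}-\frac{h^2Mv_\mathrm{LO}^2}{2}.
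\end{equation}

\subsection{Stance Estimates}
The linear part of~\eqref{eq:eom} is skew for the norm whose square is $p^2/K+y^2+Mv^2+h^2w^2$, and the constraint contributes the normal cone of a half-space.
So~\eqref{eq:eom} is generated by a maximal monotone operator, and every initial state with $w\ge0$ has a unique Lipschitz solution~\cite[Thm.~3.1]{brezis}.

\begin{lemma}\label{lem:stance}
For bounded initial states, bounded times, and $K$ in a compact subset of $(0,\infty)$, solutions of~\eqref{eq:eom} have the following properties.
\begin{enumerate}
\item[(a)] $N=(p-1)^2/K+(y-1)^2+Mv^2+h^2w^2$ is constant.
\item[(b)] The distance, in the norm above, between solutions with stiffnesses $K$ and $\tilde K$ grows by at most $C|K-\tilde K|$.
\item[(c)] The bounds $w=O(1)$ and $e=O(h)$ persist as long as $v\ge0$ or the foot is yielding.
\item[(d)] On a yielding interval that starts at $t_0$ with $e=0$ and $w=O(1)$, the variable $u=w-\bar Kv$ satisfies
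\[
u(t)=u(t_0)\cos\big(\nu_K(t-t_0)/h\big)+O(h),
\]
and the error term has derivative $O(1)$.
\item[(e)] If $v\le0$ on $[t_0,t_1]$, the foot is static on $[t_0+\pi h,t_1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiation and $\rho w=0$ give (a), so $p,y,v$ are bounded.
Since $(\rho-\tilde\rho)(w-\tilde w)\le0$, the distance in (b) has derivative at most $C|K-\tilde K|\,|\tilde v-\tilde w|$.
The integral of $\tilde w\ge0$ is a change of depth and is bounded.

For (c), put $A^2=u^2+e^2/(\nu_Kh)^2$.
From $\dot e=-\nu_K^2u$ we get $A\dot A=-\bar Kv\rho/h^2-\bar Ku\dot v\le CA$.

While the foot yields,
\begin{equation}\label{eq:w}
h^2\ddot w+\nu_K^2w=Kv.
\end{equation}
Thus $\ddot u+(\nu_K/h)^2u=-\bar K\ddot v=O(1)$ and $\dot u(t_0)=O(1)$.
Variation of constants gives (d).

For (e), suppose $w>0$ on a closed subinterval $[t',t'']$ of length $\pi h/\nu_K$.
Integrating~\eqref{eq:w} against $\sin(\nu_K(t-t')/h)$ gives $w(t')+w(t'')\le0$, a contradiction.
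So $w$ vanishes in $(t_0,t_0+\pi h)$.
There $e\le0$, since otherwise $w$ was negative just before.
As $\dot e=Kv\le0$ for a static foot, the unique continuation is static.
\end{proof}

\section{Hop-to-Hop Energy Map}
\subsection{Two Closed-Form Maps}
For a switch at depth $x$, define
\begin{equation}\label{eq:KXL}
\begin{gathered}
\ke(x)=\frac{\phi^2x^2}{2E+x^2/\kappa},\quad
X(x)=x+\frac{2(\phi-1)_+x}{1+\ke(x)},\\
L(x)=\phi x-\ke(x)\big(X(x)-x\big),
\end{gathered}
\end{equation}
where $s_+=\max(s,0)$.
These are the limiting extension stiffness, and the depth and load when the foot next stops.
The massless-foot map of~\cite{lynch} is
\begin{equation}\label{eq:P0}
\cP_0(\eps)=\eps+E-\tfrac12X(x_0)^2,\quad x_0=1+\sqrt{1+2\kb\eps}.
\end{equation}

If the body is still descending at the switch, it can drive the foot deeper a second time.
To describe this, let
\begin{equation}\label{eq:Y}
Y(x,v)=1+\sqrt{\frac{(\phi x-1)^2+\ke(x)\big((x-1)^2+v^2\big)}{1+\ke(x)}}.
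\end{equation}

\begin{definition}[Stiff-Leg Map]
An energy $\eps>0$ is \emph{admissible} if $L(2)>0$ and $Y(2,\sqrt{2\eps})>X(2)$.
The \emph{stiff-leg map} is
\begin{equation}\label{eq:Q}
\cQ(\eps)=\eps+E-\tfrac12Y(2,\sqrt{2\eps})^2.
\end{equation}
\end{definition}

The first condition prevents liftoff immediately after the switch, and it holds whenever $\phi\le2$ or $\ke(2)\le1$.
The second says that the ground yields again, and it holds on a half-line of energies.
For $\phi=1$, every $\eps>0$ is admissible.

\begin{remark}
If $L(2)>0$, then $\cQ$ and $\cP_0$ agree at most at isolated energies.
For $\phi=1$ we have $\cQ>\cP_0$, because $\ke(2)<\kappa$.
For $\phi\ne1$, \eqref{eq:KXL} gives, at $x=2$,
\[
(2\phi-1)^2+\ke=(L-1)^2+\ke(X-1)^2.
\]
Since $|L-1|<X-1$, it follows that $Y(2,0)<X(2)$, so the two analytic expressions differ at $\eps=0$.
\end{remark}

\subsection{The Early Switch}
With $\Omega=\sqrt{\kb}$, the body velocity and foot depth of the massless-foot robot during compression are
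\begin{equation*}
S(\eps,t)=v_0\cos\Omega t+\frac{\sin\Omega t}{\Omega},\qquad \xi=1-\partial_tS.
\end{equation*}
We have $(\xi,S)=(2,v_0)$ at the time $T$ given by
\begin{equation}\label{eq:phase}
T(\eps)=\frac2\Omega\arctan\frac1{\Omega v_0}.
\end{equation}
The \emph{phase} $\Theta(\eps)=-\nu_\kappa T(\eps)/(2\pi h)$ counts, up to sign, the foot oscillations before $T$.
It is increasing, with
\begin{equation*}
1/\Theta'(\eps)=\pi h\,v_0(1+2\kb\eps)/\nu_\kappa.
\end{equation*}

\begin{lemma}\label{lem:switch}
Let $\kappa\ge1$ and $\eps>0$.
The state just before the switch is $(p,y,v)=(2,2,v_0)+O(h)$.
If $\kappa>1$, there is an integer $n$ such that $\sigma=\Theta(\eps)-n$ lies in $[-C\sqrt h,1+C\sqrt h]$ and
\begin{equation}\label{eq:tau}
\begin{aligned}
\tau&=T+2\pi h\sigma/\nu_\kappa+O(h^{3/2}),\\
(p,y,v)&=(\xi,\xi,S)(\eps,\tau)+O(h^{3/2}).
\end{aligned}
\end{equation}
If also $\dist(\Theta,\Z)\ge\delta>0$, this state is smooth in $\eps$, with derivative $(\partial_\eps\xi,\partial_\eps\xi,\partial_\eps S)(\eps,T)+O_\delta(\sqrt h)$.
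\end{lemma}
\begin{proof}
\emph{Exact solution.}
Until the first stop or switch, the system is linear.
Its squared frequencies solve $Mh^2\lambda^2-(\kappa+M)\lambda+\kappa=0$, so the frequencies are $\Omega_h=\Omega+O(h^2)$ and $\omega=\nu_\kappa/h+O(h)$.
Let $S_h$ and $F$ be $S$ with $\Omega$ replaced by $\Omega_h$ and $\omega$, respectively.
Since $v=w=v_0$ and $\dot v=\dot w=1$ at touchdown,
\[
v=\alpha S_h+(1-\alpha)F,\qquad w=\beta S_h+(1-\beta)F,
\]
with $\alpha,\beta$ independent of $\eps$.
The condition $\ddot v(0)=0$ gives $\alpha=\omega^2/(\omega^2-\Omega_h^2)=1+O(h^2)$.
Then $M\ddot v=-\kappa(v-w)$ gives
\begin{equation}\label{eq:rel}
v-w=(M\alpha\Omega_h^2/\kappa)(S_h-F),
\end{equation}
so $\beta=\kb+O(h^2)$.
Both $p=1-M\dot v$ and $y=p-h^2\dot w$ have the form
\begin{equation}\label{eq:py}
1-\dot S_h+h^2(c_1\dot S_h+c_2\dot F),
\end{equation}
with bounded coefficients independent of $\eps$ and $t$.

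\emph{First zero of~\eqref{eq:rel}.}
Call this zero $\tau$ for now.
Write $F=A_F\cos(\omega t-\psi)$, where $A_F=v_0+O(h^2)$ and $\psi=O(h)$.
We have $S_h>F$ on $(0,\pi/\omega]$, because $\cos s$ and $(\sin s)/s$ decrease on $(0,\pi]$.
The function $S_h$ leaves $v_0$ with slope $1$ and is concave until it returns to $v_0$ with slope $-1$.
Hence $S_h>A_F$ from time $\pi/\omega$ until a time $T_1=T+O(h^2)$.
At the next crest of $F$ we have $S_h\le F$.
Thus $T_1\le\tau\le T_1+2\pi/\omega$, and $F(\tau)=S_h(\tau)=A_F-O(h)$.
It follows that $\omega\tau=-2\pi n+O(\sqrt h)$ for an integer $n$, and that $\dot F(\tau)=O(h^{-1/2})$.

\emph{The case $\kappa>1$.}
On $[0,\tau]$ we have $w\ge(2\kb-1)v_0-O(h)>0$.
So the foot does not stop, $\tau$ is the switch time, and~\eqref{eq:tau} follows from~\eqref{eq:py}.

If $\dist(\Theta,\Z)\ge\delta$, then $\tau-T_1\ge c\delta h$.
Hence $\dot F(\tau)^2=\omega^2(A_F^2-S_h(\tau)^2)\ge c\delta/h$.
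The zero is simple, and implicit differentiation gives $d\tau/d\eps=O_\delta(\sqrt h)$.
Since $\ddot F=O(h^{-2})$ and $\partial_\eps\dot F=O(h^{-1})$, the total derivative of $h^2\dot F(\tau)$ is $O_\delta(\sqrt h)$.
Differentiating~\eqref{eq:py} and $v=S_h(\tau)$ proves the last claim.

\emph{The case $\kappa=1$.}
Now $w=(S_h+F)/2+O(h^2)$.
This is positive on $[0,\pi/(2\omega)]$, where $F\ge0$, and on $[\pi/(2\omega),T-h]$, where $S_h\ge A_F+ch$.
So the first stop or switch comes at time $T+O(h)$, with $(p,y,v)=(2,2,v_0)+O(h)$ by~\eqref{eq:py}.
If it is a stop, then $\dot e=v\ge c$, and the foot reyields within time $O(h)$.
Expansion~\eqref{eq:VW} in the Appendix, with $K=1$, gives $v<w$ half a foot period later.
So the switch again occurs within time $O(h)$, during which $p,y,v$ change by $O(h)$.
\end{proof}

\subsection{The Remainder of Stance}
After an early switch, the foot stops and reyields on the order of $1/h$ times.
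The next lemma, proved in the Appendix, shows that these events contribute little to either the loss or its slope.

\begin{lemma}\label{lem:loss}
Let $\eps$ range over a compact set of admissible energies.
Suppose the switch occurs with $w=v$ and with $(p,y,v)$ in a sufficiently small fixed neighborhood of $(2,2,v_0)$.
Then the robot lifts off, and its total energy loss is $\ell(p,y,v)+O(h^2)$.
The error term is locally Lipschitz in $(p,y,v)$ with constant $O(h)$.
The function $\ell$ is smooth and independent of $h$, and $\ell(x,x,v)=Y(x,v)^2/2$.
\end{lemma}

Let $H(\eps,t)=\eps+E-Y(\xi(\eps,t),S(\eps,t))^2/2$, so that $\cQ(\eps)=H(\eps,T(\eps))$.

\begin{definition}[Coarse and Fine Slopes]
The \emph{coarse slope} is $\Gamma(\eps)=\cQ'(\eps)$.
The \emph{fine slope} is $\Lambda(\eps)=(\partial_\eps H)(\eps,T(\eps))$, the derivative with the switch time held fixed.
\end{definition}

\begin{theorem}\label{thm:map}
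On compact sets of admissible energies, the following hold as $\mu\to0$.
\begin{enumerate}
\item[(a)] If $\kappa\ge1$, then $\cP_\mu=\cQ+O(h)$.
\item[(b)] If $\kappa>1$, then, with $\sigma$ as in Lemma~\ref{lem:switch},
\begin{equation}\label{eq:saw}
\cP_\mu=\cQ-\frac{\Gamma-\Lambda}{\Theta'}\,\sigma+O(h^{3/2}).
\end{equation}
On each interval where $\dist(\Theta,\Z)\ge\delta>0$, $\sigma$ is the fractional part of $\Theta$, and $\cP_\mu$ has slope $\Lambda+O_\delta(\sqrt h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:switch} and~\ref{lem:loss}.
For $\kappa>1$ they give $\cP_\mu(\eps)=H(\eps,\tau)+O(h^{3/2})$.
Expand about $t=T$, using $T'\partial_tH=\Gamma-\Lambda$ and $2\pi h/\nu_\kappa=-T'/\Theta'$, to obtain~\eqref{eq:saw}.
The slope follows from the chain rule, the derivative in Lemma~\ref{lem:switch}, and the Lipschitz bound in Lemma~\ref{lem:loss}.
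\end{proof}

The following complement, also proved in the Appendix, shows that both the stiff leg and the choice of trigger are needed for the anomaly.
Its hypothesis $L(x_0)>2$ ensures liftoff.

\begin{proposition}\label{prop:soft}
Suppose that $\kappa<1$, or that $\kappa$ is arbitrary and the switch is instead triggered by the first zero of $v$.
Then $\cP_\mu=\cP_0+O(h)$ on compact sets of energies $\eps>0$ with $L(x_0)>2$.
\end{proposition}

\section{Hop-to-Hop Energy Dynamics}
Put $Y_*=\sqrt{2E}$ and $K_2=\ke(2)=2\phi^2\kappa/(E\kappa+2)$.
Throughout this section we assume
\begin{equation}\label{eq:standing}
\kappa>1,\qquad L(2)>0,\qquad Y_*>X(2).
\end{equation}
The last two conditions say that $\cQ$ has an admissible fixed point.
They hold for all $E>2$ if $\phi\le1$, and for any $\phi$ once $E$ is large.

\subsection{Fixed Point and Slopes}
\begin{proposition}\label{prop:fixed}
The unique fixed point of $\cQ$ is
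\begin{equation}\label{eq:fixed}
\eps^*=\frac{(1+K_2)(Y_*-1)^2-K_2-(2\phi-1)^2}{2K_2}.
\end{equation}
At $\eps^*$, the slopes satisfy
\begin{equation}\label{eq:slopes}
\Gamma=1-\frac{\bar K_2Y_*}{Y_*-1},\qquad 1-\Lambda=R\,(1-\Gamma),
\end{equation}
where
\begin{equation*}
R=1+\kb\,\frac{\frac E2\big((Y_*-1)^2+2\phi-1\big)+2\phi(\phi-1)/\kappa}{\phi^2(1+2\kb\eps^*)}.
\end{equation*}
Moreover, $0<\Gamma<1$ and $R>1$, so $\Lambda<\Gamma$.
\end{proposition}
\begin{proof}
The function $Y(2,\sqrt{2\eps})$ increases without bound from $Y(2,0)\le X(2)$.
Setting it equal to $Y_*$ gives~\eqref{eq:fixed}, and differentiating gives $\Gamma$.

Suppose $\Gamma\le0$, that is, $K_2\ge Y_*-1>1$.
Since $2\phi>Y_*\sqrt{K_2}$, \eqref{eq:fixed} gives
\begin{align*}
2K_2\eps^*&<Y_*\big(Y_*-2-2K_2+2\sqrt{K_2}\big)\\
&\le-Y_*\big(\sqrt{K_2}-1\big)^2,
\end{align*}
contradicting $\eps^*>0$.

For $\Lambda$, put $\gamma=\ke'(2)/K_2=E\kappa/(E\kappa+2)$.
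At $t=T$ we have $\partial_\eps\xi=2\kb/(1+2\kb\eps)$.
The identity $(\xi-1)^2/\kb+S^2=1/\kb+2\eps$ shows that $(\xi-1)^2+S^2$ has $\eps$-derivative $2-2\partial_\eps\xi/\kappa$ there.
Differentiating~\eqref{eq:Y} now gives
\begin{gather*}
(1+K_2)\,\partial_\eps(Y-1)^2=2K_2+B\,\partial_\eps\xi,\\
B=\gamma\big((Y-1)^2+2\phi-1\big)+2(1-\gamma)\phi(\phi-1).
\end{gather*}
Substituting $\gamma/K_2=E/(2\phi^2)$ and $(1-\gamma)/K_2=1/(\phi^2\kappa)$ yields $R$.
The first term of its numerator exceeds $2\phi$ and the second exceeds $-2\phi$, so $R>1$.
\end{proof}

From now on, $\Gamma$ and $\Lambda$ denote the values at $\eps^*$.
Table~\ref{tab:values} compares them with the predictions of $\cP_0$.

\begin{table}[t]
\centering
\caption{Values of the closed-form expressions for $\kappa=10$, $\phi=1$.}
\label{tab:values}
\begin{tabular}{r|rr|rrrr}
 & \multicolumn{2}{c|}{Massless foot} & \multicolumn{4}{c}{Light foot}\\
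$E$ & Energy & Slope & $\eps^*$ & $\Gamma$ & $\Lambda$ & $R$\\ \hline
2.205 & 0.116 & $-0.736$ & 0.231 & 0.133 & $-1.218$ & 2.56\\
8 & 4.4 & $-0.212$ & 20.4 & 0.739 & 0.489 & 1.95\\
18 & 13.2 & $-0.091$ & 121.2 & 0.881 & 0.767 & 1.96
\end{tabular}
\end{table}

\subsection{Normal Form}
Let $U$ be a compact interval of admissible energies, containing $\eps^*$ in its interior, on which $\cQ'>0$.
Since $\cQ'$ is increasing and less than one, the right endpoint of $U$ may be arbitrarily large.
We measure energy in teeth of the sawtooth:
\begin{equation*}
z=\Theta(\eps)-\lfloor\Theta(\eps^*)\rfloor,\qquad \theta=z(\eps^*)\in[0,1).
\end{equation*}
Let $\cG_\mu$ be $\cP_\mu$ written in the coordinate $z$.

\begin{lemma}\label{lem:normal}
There is a compact interval $J$, independent of $\mu$, which every orbit starting in $U$ enters and never leaves when $\mu$ is small.
On $J$,
\begin{equation}\label{eq:normal}
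\cG_\mu(z)=\Lambda z+(\Gamma-\Lambda)n+(1-\Gamma)\theta+O(\sqrt h),
\end{equation}
where $n\in\Z$ and $-C\sqrt h\le z-n\le1+C\sqrt h$.
Where $\dist(z,\Z)\ge\delta$, we have $n=\lfloor z\rfloor$, and the slope is $\Lambda+O_\delta(\sqrt h)$.
\end{lemma}
\begin{proof}
The map $\cQ$ is a contraction of $U$ into its interior.
By Theorem~\ref{thm:map}(a), orbits of $\cP_\mu$ stay in $U$ and eventually satisfy $|\eps-\eps^*|\le Ch$.
In this range $z-\theta=\Theta'(\eps^*)(\eps-\eps^*)+O(h)$, so~\eqref{eq:saw} becomes
\[
\cG_\mu(z)-\theta=\Gamma(z-\theta)-(\Gamma-\Lambda)(z-n)+O(\sqrt h).
\]
This is~\eqref{eq:normal}, and the slope comes from Theorem~\ref{thm:map}(b).
Since $|\cG_\mu(z)|\le\Gamma|z|+1-\Lambda+o(1)$, every sufficiently large interval $J=[-r,r]$ is mapped into $[1-r,r-1]$.
\end{proof}

\subsection{Coexisting Gaits}
\begin{theorem}\label{thm:gaits}
Assume~\eqref{eq:standing} and $\Lambda\ne-1$.
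For each integer $q\ge1$ there is a finite set $\mathcal F_q\subset[0,1]$ with the following property.
For each $\delta>0$ and all sufficiently small $\mu$ with $\dist(\theta,\mathcal F_q)\ge\delta$:
\begin{enumerate}
\item[(a)] The number of period-one gaits in $U$ equals the number of integers $n$ with $0<\theta-n<R$, which is $\lfloor R\rfloor$ or $\lceil R\rceil$.
\item[(b)] Near every gait in $U$ of period $j\le q$, the map $\cP_\mu^j$ has slope $\Lambda^j+O(\sqrt h)$. These gaits are all stable if $\Lambda>-1$ and all unstable if $\Lambda<-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal F_q$ consist of those $\theta$ for which the recursion
\[
z_{i+1}=\Lambda z_i+(\Gamma-\Lambda)n_i+(1-\Gamma)\theta,
\]
with integers $n_i\in[z_i-1,z_i]$, has a cycle in $J$ of length $j\le q$ through an integer $z_0$.
There are finitely many choices of $j$, $z_0$, and the $n_i$.
For each, $z_j=z_0$ is a linear equation in $\theta$ with coefficient $(1-\Gamma)(1-\Lambda^j)/(1-\Lambda)\ne0$.
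So $\mathcal F_q$ is finite.

For the stated $\mu$, all orbits of period at most $q$ stay a fixed distance $\delta'>0$ from $\Z$.
Otherwise, passing to a subsequence in~\eqref{eq:normal} would produce a point of $\mathcal F_q$ at distance at least $\delta$ from $\mathcal F_q$.
Lemma~\ref{lem:normal} now gives (b).

Decrease $\delta'$ so that $\delta'<\delta/R$.
On $[n+\delta',n+1-\delta']$, the function $\cG_\mu(z)-z$ is continuous, strictly decreasing, and within $O(\sqrt h)$ of
\[
(1-\Lambda)\big(n+(\theta-n)/R-z\big).
\]
The set $\mathcal F_q$ contains $0$, $1$, and the fractional part of $R$, so $\theta-n$ is at least $\delta$ from both $0$ and $R$.
There is therefore one zero if $0<\theta-n<R$, and none otherwise.
\end{proof}

\begin{remark}
The phase $\theta$ is the fractional part of a nonzero constant times $1/h$.
So the excluded mass ratios fill a proportion $O(\delta)$ of $(0,\mu_0)$ as $\mu_0\to0$.
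If $R$ is not an integer, the number of gaits changes infinitely often as the foot is made lighter.
\end{remark}

\subsection{Chaos for Arbitrarily Light Feet}
The next result excludes no phases.
Its proof uses the classical method of bounding entropy by interval coverings~\cite{misiurewicz}.

\begin{theorem}\label{thm:chaos}
Assume~\eqref{eq:standing} and $\Lambda<-1$, and let $0<s<\log|\Lambda|$.
For every sufficiently small $\mu>0$, the map $\cP_\mu$ has a compact forward-invariant set within $O(\sqrt\mu)$ of $\eps^*$ on which it is continuous and has topological entropy at least $s$.
This set contains infinitely many unstable periodic gaits.
\end{theorem}
\begin{proof}
It suffices to prove the conclusion eventually along any sequence $\mu\to0$ on which $\theta$ converges, say to $\theta_0$.
Let $\cG(z)=\Lambda z+(\Gamma-\Lambda)\lfloor z\rfloor+(1-\Gamma)\theta_0$, which maps $J$ into itself.
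Choose $j$ with $|\Lambda|^j/3-2>\exp(js)$.
Let $\mathcal D$ be the finite set of $z\in J$ such that $\cG^i(z)\in\Z$ for some $0\le i<j$.

Divide $J$ into closed cells of equal length $d$, each containing at most one point of $\mathcal D$.
In the interior of each cell choose a closed interval of length $d/3$ that avoids $\mathcal D$.
On each chosen interval, $\cG^j$ is affine with slope $\Lambda^j$.
The interior of its image therefore contains at least $|\Lambda|^j/3-2$ whole cells.

By Lemma~\ref{lem:normal}, for small $\mu$ the map $\cG_\mu^j$ is continuous and expanding on the chosen intervals, and it converges uniformly to $\cG^j$ there.
So each of these disjoint intervals covers more than $\exp(js)$ of them under $\cG_\mu^j$.
The points that remain in their union under all iterates of $\cG_\mu^j$ form a compact set.
Itineraries map this set continuously onto the subshift of the covering graph, whose entropy is at least $js$.
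Every closed path gives a periodic point, by the intermediate value theorem.
The union of this set and its first $j-1$ images under $\cG_\mu$ is the required set.
\end{proof}

\begin{corollary}\label{cor:silver}
Let $\phi=1$ and $\kappa>1$.
Then $\Lambda<-1$ for some $E>2$ if and only if $\kappa>1+\sqrt2$, and in that case it holds for all $E$ close to $2$.
Consequently, Theorem~\ref{thm:chaos} applies on a nonempty open set of parameters $(E,\phi,\kappa)$ for which $\cP_0$ has a stable fixed point.
\end{corollary}
\begin{proof}
Put $b=\kb Y_*^2/2$ and $g=Y_*(Y_*-2)/2$.
Proposition~\ref{prop:fixed} gives $\bar K_2=2\kb/(2+b)$ and $R=1+b(1+g)/(1+2g+bg)$.
Hence
\[
1-\Lambda\le2\kb\,\frac{Y_*}{Y_*-1}\,\frac{1+b}{2+b},
\]
with equality in the limit $Y_*\to2$.
Logarithmic differentiation shows that the right side decreases in $Y_*$ if $2(Y_*-1)<b+3+2/b$, which holds because $b\ge Y_*^2/4$.
So the supremum of $1-\Lambda$ is $2\kb(1+2\kb)/(1+\kb)$, approached as $E\to2$.
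It exceeds $2$ exactly when $2\kb^2>1$, that is, when $\kappa>1+\sqrt2$.

The eigenvalue of $\cP_0$ is $1-\kb Y_*/(Y_*-1)\in(-1,1)$.
All these strict inequalities persist for nearby parameters.
\end{proof}

\section{Discussion}
\subsection{Efficiency and Agility}
In~\cite{lynch}, a gait of energy $\eps$ has efficiency $\eps/(E+\eps)$.
At a fixed point of $\cP_0$ we have $x_0\le\sqrt{2E}$, so its energy is below $E/\kb$ and its efficiency is below $2/3$ for $\kappa>1$.
In contrast, \eqref{eq:fixed} gives $\eps^*\sim E^2/(2\phi^2)$ as $E\to\infty$, so the efficiency of the limiting gait tends to one.
The early switch installs a soft spring while the body is still descending, and that spring stores energy which would otherwise go into the ground.

Agility can no longer be read from a single eigenvalue.
Small disturbances that span many teeth decay at the rate $\Gamma$, which is never deadbeat.
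Disturbances within a tooth are multiplied by $\Lambda$, and they may grow.
A designer who wants the predictions of $\cP_0$ with a stiff leg can trigger on body velocity, under the conditions of Proposition~\ref{prop:soft}.

\subsection{Scope}
These are asymptotic results about the ideal template, which has no leg damping and no stroke limit.
They require the foot period to be short compared with $T(\eps)$.
We expect sufficient damping to suppress the early switch, but have not proved this.
The experiments of~\cite{lynch} use $\kappa=0.27$ and are not contradicted, and our mechanism does not explain the chaos observed there at $\kappa=0.25$.
Finally, we do not claim that the set in Theorem~\ref{thm:chaos} is an attractor.
Theorem~\ref{thm:gaits} leaves room for stable gaits of long period or at exceptional phases.

\section{Conclusion}
When the leg is at least as stiff as the ground, removing the foot mass does not commute with switching at the first minimum of leg length.
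At admissible energies, light feet lead to the map $\cQ$ instead of the massless-foot map.
For strictly stiffer legs, the remaining error is a sawtooth whose height vanishes with the foot mass while its effect on the slope does not.
It can split one gait into several or create a chaotic invariant set.
Natural next steps are to determine how much damping removes these effects and whether chaos is attracting for typical mass ratios.

\appendix
\subsection{Terminal Depth}
\begin{lemma}\label{lem:depth}
Start~\eqref{eq:eom} from a reyield state $w=0$, $p=y=1+a$, with $(a,v,K)$ in a compact subset of $(0,\infty)^3$.
For small $h$, the solution keeps $p>1$ until it reaches a static state with $-Ch\le v\le0$, $e=O(h^2)$, and depth
\[
y_\infty=1+\sqrt{\bar KN}+O(h^2).
\]
The error term is locally Lipschitz in the initial data $(v,N,K)$ with constant $O(h)$.
\end{lemma}
\begin{proof}
Write $\nu=\nu_K$.
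At every reyield state with $a>0$,
\begin{equation}\label{eq:a}
a=\sqrt{\bar K(N-Mv^2)}.
\end{equation}

\emph{1) One stick-slip cycle.}
Let $\hat v$ be the starting velocity, and put $\zeta=\sqrt{h/\hat v}$.
Rescale by $t=hs$, $v=\hat vV$, $w=\hat vW$, $e=h\hat vG$, and $y=1+a+h\hat vZ$.
While the foot yields,
\begin{gather*}
V'=-\zeta^2\Phi,\quad W'=G,\quad G'=KV-\nu^2W,\quad Z'=W,\\
\Phi=\frac{a+\zeta^2\hat v^2(Z+G)}{1-\zeta^4\hat v^2}.
\end{gather*}
For a static foot, replace the second equation by $W=0$.
Both systems are smooth in $(\zeta^2,a,\hat v,K)$, including at $\zeta=0$ and $\hat v=0$.
The yielding solution from $V=1$, $W=G=Z=0$ is
\begin{equation}\label{eq:VW}
\begin{aligned}
V&=1-\zeta^2as+O(\zeta^4),\\
W&=\bar K(1-\cos\nu s)-\zeta^2\bar Ka\Big(s-\frac{\sin\nu s}{\nu}\Big)+O(\zeta^4).
\end{aligned}
\end{equation}
Since $W''(0)=K$, for small $\zeta$ the function $W$ is positive until $s$ is near $2\pi/\nu$.
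There it has a nondegenerate minimum at a point $s_c$, and
\[
W=(s-s_c)^2f_1-\zeta^2f_2.
\]
Here $s_c,f_1,f_2$ are smooth, $f_1>0$, and $f_2$ is independent of $s$ and equals $2\pi\bar Ka/\nu$ at $\zeta=0$.
The foot stops where $(s-s_c)\sqrt{f_1}=-\zeta\sqrt{f_2}$, with $G<0$.
It then stays static, with $G'=KV$ near $K$, until $G=0$.

By the implicit function theorem, both event times are smooth in $(\zeta,a,\hat v,K)$ for $|\zeta|\le2\zeta_0$, where $\zeta_0$ is a small constant.
Both equal $2\pi/\nu$ at $\zeta=0$.
Integrating $\Phi$ over the cycle shows that the next reyield velocity is
\begin{equation}\label{eq:cycle}
\hat v-hD(\zeta,a,\hat v,K),
\end{equation}
where $D$ is smooth and equals $2\pi a/\nu$ at $\zeta=0$.
Take $\zeta_0$ small enough that $c\le D\le C$ and $V\ge1/2$ throughout the cycle.

\emph{2) Many cycles.}
Iterate~\eqref{eq:cycle} to obtain velocities $\hat v_j$, stopping at the first index $m$ with $\hat v_m<h/\zeta_0^2$.
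Depth never decreases and $N$ is fixed, so $a$ stays in a compact subset of $(0,\infty)$.
Also $m=O(1/h)$ and $\hat v_j\ge ch(m-j)$.
Eliminating $a$ by~\eqref{eq:a}, one step has derivatives
\[
\frac{\partial\hat v_{j+1}}{\partial\hat v_j}=1+O(h+\zeta_j^3),\qquad
\frac{\partial\hat v_{j+1}}{\partial(N,K)}=O(h).
\]
The sum $\sum_{j<m}\zeta_j^3\le C\sum_{i\ge1}i^{-3/2}$ is bounded.
Hence $\hat v_m$ has bounded gradient with respect to the initial $(v,N,K)$.
The same $m$ can be used for nearby data, because the cycle is defined up to $2\zeta_0$.

\emph{3) The last cycles.}
From the $m$th reyield state, use the new scaling $t=hs$, $v=hV$, $w=hW$, $p=1+a+h^2\Pi$, $y=1+a+h^2Z$.
Then
\begin{gather*}
MV'=-a-h^2\Pi,\qquad \Pi'=K(V-W),\\
Z'=W,\qquad W'=\Pi-Z+\rho/h^2,
\end{gather*}
with bounded initial value $V_m=\hat v_m/h$ and the other variables zero.
The reaction does not increase the Euclidean norm of a solution or of a difference of solutions.
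By Gronwall's inequality, on bounded $s$-intervals the solutions are bounded and Lipschitz in $(V_m,a,K)$, uniformly in $h$.

In particular $V'\le-a/2$ for small $h$, so $V\le0$ from some fixed time $s_0$ on.
By Lemma~\ref{lem:stance}(e), the foot is static at $s_0+\pi$, at depth $y_\infty=1+a+h^2Z(s_0+\pi)$.
By~\eqref{eq:a}, the quantity $h^{-2}(y_\infty-1-\sqrt{\bar KN})$ is bounded and uniformly Lipschitz in $(V_m,N,K)$.
Step 2 shows that $V_m$ has gradient $O(1/h)$, which completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loss}}
Write $K=K^+$.
After the switch,
\begin{equation}\label{eq:N}
N=(\phi y-1)^2/K+(y-1)^2+v^2.
\end{equation}

\emph{1) The first stop for $\phi\ne1$.}
For later use, allow any switch state with $p,y$ near some $x\ge2$ and with $v,w=O(1)$.
If $\phi<1$, then $e\le-c$ after the switch, and the foot stops within time $O(h^2)$.
If $\phi>1$, put $s=t/h$ and $W=hw$.
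Then $y'=W$, $W'=e$, and $e'=-\nu_K^2W+O(h)$, with $0\le W(0)\le Ch$ and $e(0)=(\phi-1)y$.
The foot stops transversally at $s=\pi/\nu_K+O(h)$, having sunk by $2e(0)/(1+K)+O(h)$.
In both cases $v$ changes by $O(h)$, and the new depth and load are $X(x)$ and $L(x)$, up to $O(h+|p-x|+|y-x|)$.

\emph{2) The first reyield.}
Take $x=2$.
For $\phi\ne1$, the load at the stop is positive and then rises, since $v>0$.
By conservation of $N$, the quantity $Mv^2$ is a concave function of the load.
Its value at $p=y$ is close to
\[
\big((Y(2,v_0)-1)^2-(X(2)-1)^2\big)/\bar K,
\]
which is positive by admissibility.
So $v\ge c$ throughout, and the foot reyields in bounded time.

For $\phi=1$, we have $e=0$ and $w=v$ after the switch, and $K<1$ because $\ke(2)<2/E$.
By Lemma~\ref{lem:stance}(d), $w/v=\bar K+(1-\bar K)\cos(\nu_Kt/h)+O(h)$ during the first period.
Since $\bar K<1/2$, the foot stops transversally, with $e=O(h)$.
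It reyields within time $O(h)$, again with $v\ge c$.

\emph{3) Dependence on the switch state.}
Compare two switch states at a sufficiently small distance $d$.
The first stop time is continuous, so when one solution reyields the other is static.
By Lemma~\ref{lem:stance}(b), it has $|e|\le Cd$ at that time.
Since $\dot e=Kv\ge c$, it reyields within time $Cd$.
Thus the reyield velocity is locally Lipschitz, uniformly in $h$.
So are $K$ and $N$, by~\eqref{eq:update} and~\eqref{eq:N}.

\emph{4) Liftoff.}
Lemma~\ref{lem:depth} now applies, and $y_\infty\ge2+c$ by admissibility.
The foot remains static while the load decreases toward $2-y_\infty+O(h^2)<0$.
So the robot lifts off, with
\[
Mv_\mathrm{LO}^2=N-1/K-(y_\infty-1)^2.
\]
The last two terms of~\eqref{eq:map} and their local Lipschitz constants are therefore $O(h^2)$.
Let $\ell=(1+\sqrt{\bar KN})^2/2$, evaluated with $h=0$ in~\eqref{eq:update}.
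This substitution changes $K$ and $N$ by $O(h^2)$ in $C^1$, and the lemma follows.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:soft}}
Before the switch $v\ge0$, so $w=O(1)$ and $e=O(h)$ by Lemma~\ref{lem:stance}(c).
The variable $\tilde p=p-\kb e$ satisfies $d\tilde p/dt=\kb v$ and $M\dot v=1-\tilde p+O(h)$.
Hence $v$ would reach zero in bounded time, and either trigger fires by then.

We claim that $v=O(h)$ at the switch.
This is immediate for the body-velocity trigger, so let $\kappa<1$.
The linear solution in Lemma~\ref{lem:switch} has $v>w$ on $(0,\pi/\omega]$ and $w(\pi/\omega)=(2\kb-1)v_0+O(h)<0$.
So the foot stops before it switches.
Every later yielding interval starts at a time $t_0$ with $w=e=0$, and Lemma~\ref{lem:stance}(d) gives
\[
w(t)=\kb v(t)-\kb v(t_0)\cos\big(\nu_\kappa(t-t_0)/h\big)+O(h).
\]
Here $v(t_0)\le v(t)+O(h)$.
This is clear within one period of $t_0$, and afterward it follows from $w\ge0$ at the most recent time when the cosine was $1$.
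Thus $w\le2\kb v+O(h)$.
Since $2\kb<1$, the equality $v=w$ forces $v=O(h)$, as claimed.

Conservation of $N=1/\kb+2\eps+O(h^2)$ now gives $p,y=x_0+O(h)$ at the switch.
For $\phi\ne1$, step 1 of the preceding proof brings the foot to rest with
\[
(p,y,v)=(L(x_0),X(x_0),0)+O(h).
\]
It does not reyield, because $2<L(x_0)<X(x_0)$.
For $\phi=1$, $v$ becomes negative within time $O(h)$, and Lemma~\ref{lem:stance}(c) and (e) give the same static state with $v\le0$.
The load then falls toward $2-L(x_0)+O(h)<0$.
So the robot lifts off from depth $X(x_0)+O(h)$, and~\eqref{eq:map} gives the result.\hfill$\square$

\end{document}
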